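\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]

\begin{document}
\title{A Short Proof of Two-Dimensional Super-Resolution via Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the recovery of point sources with complex amplitudes from their Fourier coefficients in the square $[-f_c,f_c]^2$. A theorem of Valiulahi, Daei, Haddadi and Parvaresh states that Total Variation (TV) minimization is exact when $f_c\ge 2000$ and the sources are at least $1.68/f_c$ apart. Its proof depends on kernel bounds evaluated by computer. We give a short, self-contained proof that can be checked by hand and needs only $f_c\ge2$ and separation $1.5/f_c$. The dual certificate is written as a convex combination, and a single estimate bounds it at every point off the support.
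\end{abstract}

\section{Introduction}
In two-dimensional (2-D) super-resolution, one seeks the positions and amplitudes of finitely many point sources from the low end of their spectrum. The problem arises in astronomy, microscopy, array processing and radar. Minimizing the Total Variation (TV) norm over measures solves it without a grid and without knowledge of the number of sources, provided that the sources are not too close; see the survey \cite{survey}.

The theory was founded by Cand\`es and Fernandez-Granda \cite{cfg}. For a large enough cut-off frequency $f_c$, they proved exact recovery at separation $2/f_c$ in 1-D, and at $2.38/f_c$ for real amplitudes in 2-D. Their tool is a dual certificate, a low-pass polynomial that matches the signs of the sources and has modulus below one elsewhere. It is built from shifts of a kernel and its derivatives, and is then bounded by concavity near the sources and by other estimates far from them. Related constructions serve in compressed sensing off the grid \cite{tang}, in radar \cite{radar} and in 2-D deconvolution \cite{mcdonald}. With a product of three Dirichlet kernels, Fernandez-Granda \cite{fg} lowered the 1-D separation to $1.26/f_c$.

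The work closest to ours is that of Valiulahi, Daei, Haddadi and Parvaresh \cite{vdhp}. They use the tensor square of the kernel of \cite{fg} to reach $1.68/f_c$ in 2-D for $f_c\ge2000$. Their proof imports three lemmas from \cite{fg}, inverts a block system through nested Schur complements, and treats three regions around each source separately. The bounds it needs are evaluated by computer on a grid of step $10^{-6}$. We know of no other proof of their theorem.

Our contribution is an elementary proof, which also improves the hypotheses to $f_c\ge2$ and separation $1.5/f_c$. We choose a kernel whose main lobe ends in a double zero. The side lobes can then be split off, and their total is small together with its first two derivatives. The main lobes become the weights of a convex combination, identity \eqref{eq.key} below, from which the bound on the certificate is read off. There are no near and far regions, no concavity test and no Schur complements, and complex signs need no extra work.

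From \cite{cfg} we keep the duality argument, the tensor-product kernel and interpolation with zero gradient. Tuning the kernel to lower the separation is the approach of \cite{fg,vdhp}. Our kernel comes from a slight variant of the Blackman window \cite{harris}. We multiply it by affine functions, as in classical Hermite--Fej\'er interpolation, and the gluing of Taylor polynomials by bump functions goes back to Whitney \cite{whitney}. Lemma \ref{lem.pack} is a version of the rescaled-volume argument for box packings \cite{fekete}. No result of these works is assumed.

Section \ref{sec.form} sets up the problem. Section \ref{sec.tv} states the theorem and constructs the certificate, and Section \ref{sec.conc} concludes. The estimates are proved in the appendices.

\textbf{Notation}. Vectors are bold, $\bm s=(s_1,s_2)$, and $j=\sqrt{-1}$. We write $f^{(\ell)}$ for the $\ell$th derivative of $f$ and $\mathbf 1_S$ for the indicator of $S$. The dot product is bilinear. The torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ is the square $[0,1]^2$ with opposite sides identified.

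\section{Problem Formulation}\label{sec.form}
Let $T=\{\bm t_1,\dots,\bm t_r\}$ be a set of $r$ points of $\mathbb T^2$. The unknown signal is the measure
\begin{equation}
x_{2D}=\sum_{i=1}^r d_i\,\delta_{\bm t_i},\qquad d_i\in\mathbb C\setminus\{0\}.
\end{equation}
For an integer $f_c$ and $J=\{-f_c,\dots,f_c\}^2$, the data are
\begin{equation}
y_{\bm k}=\int_{\mathbb T^2}e^{-j2\pi\bm k\cdot\bm t}\,dx_{2D}(\bm t),\qquad \bm k\in J.
\end{equation}
We abbreviate these equations as $\bm Y=\mathcal F_{2D}\,x_{2D}$.

\section{Total Variation Minimization for 2-D Sources}\label{sec.tv}
A complex measure $z$ on $\mathbb T^2$ with variation $|z|$ has norm $\|z\|_{\mathrm{TV}}=|z|(\mathbb T^2)$. We study the following program over all such measures:
\begin{equation}
\mathrm P_{\mathrm{TV}}:\quad\min_z\|z\|_{\mathrm{TV}}\quad\text{subject to}\quad\mathcal F_{2D}\,z=\bm Y.
\end{equation}

\begin{defn}
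The minimum separation of $T$ is
\begin{equation}
\Delta(T)=\min_{i\ne i'}\ \min_{\bm n\in\mathbb Z^2}\|\bm t_i-\bm t_{i'}-\bm n\|_\infty,
\end{equation}
with $\Delta(T)=\infty$ for a single source.
\end{defn}

The main theorem of \cite{vdhp} is the case $f_c\ge2000$, $\Delta(T)\ge1.68/f_c$ of the next statement.

\begin{thm}\label{thm.main}
If $f_c\ge2$ and
\begin{equation}
\Delta(T)\ge1.5/f_c,
\end{equation}
then $x_{2D}$ is the unique solution of $\mathrm P_{\mathrm{TV}}$.
\end{thm}

\subsection{Uniqueness Guarantee}
As in \cite{cfg}, the theorem reduces to the existence of dual certificates.

\begin{prop}\label{prop.main}
Assume the hypotheses of Theorem \ref{thm.main}, and let $v_1,\dots,v_r$ be complex numbers of modulus one. Then some polynomial $Q(\bm t)=\sum_{\bm k\in J}q_{\bm k}e^{j2\pi\bm k\cdot\bm t}$ satisfies
\begin{equation}\label{eq.cert}
Q(\bm t_i)=v_i\ \ (1\le i\le r),\qquad |Q(\bm t)|<1\ \ (\bm t\notin T).
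\end{equation}
\end{prop}

Appendix \ref{app.prop} proves the proposition. We recall why it suffices.

\begin{IEEEproof}[Proof of Theorem \ref{thm.main}]
For any such $Q$, the integral $\int\overline Q\,dz=\sum_{\bm k}\overline{q_{\bm k}}\,y_{\bm k}$ is the same for all feasible $z$. Taking $v_i=d_i/|d_i|$ gives
\[
\|x_{2D}\|_{\mathrm{TV}}=\int\overline Q\,dz\le\int|Q|\,d|z|\le\|z\|_{\mathrm{TV}},
\]
so $x_{2D}$ is a solution. Any solution $z$ has $\int(1-|Q|)\,d|z|=0$, hence $z=\sum_ic_i\delta_{\bm t_i}$. Now apply the proposition to signs with $\overline{v_i}(c_i-d_i)=|c_i-d_i|$. This gives $\sum_i|c_i-d_i|=0$.
\end{IEEEproof}

\subsection{Construction of the dual certificate}\label{sec.constr}
We work in the variable $\bm s=2f_c\bm t$. Call a subset of $\mathbb R$ or $\mathbb R^2$ \emph{separated} if its distinct points are at $\ell_\infty$ distance at least $3$. By the hypotheses of Theorem \ref{thm.main}, the periodic set
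\[
P=2f_c(T+\mathbb Z^2)\subset\mathbb R^2
\]
is separated. Consider the nonnegative window
\begin{align*}
W(\omega)&=1+\tfrac{32}{27}\cos\omega+\tfrac5{27}\cos2\omega\\
&=\tfrac2{27}(1+\cos\omega)(11+5\cos\omega).
\end{align*}
Our kernel is its inverse Fourier transform. Termwise integration and Euler's product for the sine give
\begin{align}
K(s)&=\frac1{2\pi}\int_{-\pi}^{\pi}W(\omega)e^{j\omega s}\,d\omega\label{eq.Kint}\\
&=\frac{\sin\pi s}{\pi s}\cdot\frac{1-s^2/9}{(1-s^2)(1-s^2/4)}\label{eq.Krat}\\
&=\Big(1-\frac{s^2}9\Big)^2\prod_{n\ge4}\Big(1-\frac{s^2}{n^2}\Big).\label{eq.Kprod}
\end{align}
Put $K_{2D}(\bm s)=K(s_1)K(s_2)$ and $\Omega=(-3,3)^2$, and let
\[
G=K_{2D}\,\mathbf 1_\Omega
\]
be the main lobe. By \eqref{eq.Kprod}, $G\ge0$, $G(\bm0)=1$ and $\nabla G(\bm0)=\bm0$. Since $\pm3$ are double zeros of $K$, the function $G$ is $C^1$.

Let $A=(A_1,\dots,A_r)$ be a family of complex affine functions $A_i(\bm s)=\alpha_i+\beta_{1i}s_1+\beta_{2i}s_2$. For $\bm p\in2f_c(\bm t_i+\mathbb Z^2)$, write $A_{\bm p}=A_i$ and $v_{\bm p}=v_i$. Define
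\begin{align}
F(\bm s)&=\sum_{\bm p\in P}A_{\bm p}(\bm s-\bm p)\,K_{2D}(\bm s-\bm p),\label{eq.F}\\
E(\bm s)&=\sum_{\bm p\in P}A_{\bm p}(\bm s-\bm p)\,(K_{2D}-G)(\bm s-\bm p),\label{eq.E}
\end{align}
so that $E$ collects the side lobes of $F$. As $K$ and $K'$ are $O(|s|^{-3})$, both series converge locally uniformly with their first derivatives. Their sums are $2f_c$-periodic in each variable.

The certificate is $Q(\bm t)=F(2f_c\bm t)$. By \eqref{eq.Kint}, the Fourier transforms of the integrable functions $K(s)$ and $sK(s)$ vanish for $|\omega|>\pi$. Since \eqref{eq.F} is a sum of periodizations, the $\bm k$th Fourier coefficient of $Q$ is a linear combination of the transforms of the $A_iK_{2D}$ at $\pi\bm k/f_c$. It therefore vanishes for $\bm k\notin J$, as required.

We will choose $A$ so that, for all $\bm p\in P$ and $\bm u\in\mathbb R^2$,
\begin{equation}\label{eq.fix}
A_{\bm p}(\bm u)=v_{\bm p}-E(\bm p)-\nabla E(\bm p)\cdot\bm u.
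\end{equation}
At a point $\bm p\in P$, all main lobes but its own vanish with their gradients. Thus \eqref{eq.fix} says that $F(\bm p)=v_{\bm p}$ and $\nabla F(\bm p)=\bm0$. In terms of the Taylor remainder
\[
R_{\bm p}(\bm s)=E(\bm s)-E(\bm p)-\nabla E(\bm p)\cdot(\bm s-\bm p),
\]
it also reads $A_{\bm p}(\bm s-\bm p)=v_{\bm p}+R_{\bm p}(\bm s)-E(\bm s)$. Substituting this into $F(\bm s)=E(\bm s)+\sum_{\bm p}A_{\bm p}(\bm s-\bm p)G(\bm s-\bm p)$ yields the key identity
\begin{align}
F(\bm s)={}&\sum_{\bm p\in P}G(\bm s-\bm p)\,\big(v_{\bm p}+R_{\bm p}(\bm s)\big)\nonumber\\
&+\Big(1-\sum_{\bm p\in P}G(\bm s-\bm p)\Big)E(\bm s).\label{eq.key}
\end{align}
The appendices show that this is a convex combination, that $E$ is small, and that the decay of $G$ outweighs the quadratic growth of $R_{\bm p}$.

\section{Conclusion and Future Directions}\label{sec.conc}
We have proved that TV minimization recovers complex 2-D sources at separation $1.5/f_c$ for every $f_c\ge2$. The proof rests on identity \eqref{eq.key}, a packing inequality and elementary bounds on one function of one variable.

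We do not claim that $1.5$ is optimal. In 1-D, recovery can fail at separations asymptotic to $1/f_c$ \cite{converse}, and such examples persist in 2-D when placed on a horizontal line. It would be interesting to find the sharp 2-D constant, and to see which constants \eqref{eq.key} gives in higher dimensions.

\appendices
\section{Useful Lemmas}
For $f:\mathbb R\to[0,\infty)$, let
\[
N(f)=\sup\Big\{\sum_{s\in S}f(s):\ S\subset\mathbb R\text{ finite and separated}\Big\}.
\]
This quantity is monotone and subadditive in $f$. The first lemma reduces every 2-D sum below to one dimension.

\begin{lem}\label{lem.pack}
If $S\subset\mathbb R^2$ is separated and $N(f),N(g)<\infty$, then
\[
\sum_{\bm s\in S}f(s_1)g(s_2)\le N(f)N(g).
\]
\end{lem}
\begin{IEEEproof}
Let $U(s)=N(f\mathbf 1_{(-\infty,s]})$, and define $V$ likewise from $g$. Both are nondecreasing. Adjoining $s$ to a separated subset of $(-\infty,s-3]$ shows that $U(s)-U(s-3)\ge f(s)$, and similarly for $V$. So for each $\bm s\in S$ the rectangle
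\[
\big(U(s_1-3),U(s_1)\big]\times\big(V(s_2-3),V(s_2)\big]
\]
has area at least $f(s_1)g(s_2)$. Two points of $S$ differ by at least $3$ in some coordinate, so their rectangles are disjoint. All the rectangles lie in $[0,N(f)]\times[0,N(g)]$.
\end{IEEEproof}

\begin{lem}\label{lem.lobe}
Let $\phi(s)=\cos^2(\pi s/6)\mathbf 1_{(-3,3)}(s)$. Then $N(\phi)\le1$, and
\[
0\le K(s)\le e^{-0.22s^2}\phi(s)\qquad(|s|<3).
\]
\end{lem}
\begin{IEEEproof}
A separated set has at most two points in $(-3,3)$. If it has two, they are $-a$ and $b$ with $a,b>0$ and $a\ge3-b$. Then $\phi(-a)\le\phi(3-b)=1-\phi(b)$. Hence $N(\phi)\le1$.

For $|s|<3$, Euler's product for the cosine gives
\begin{align*}
\frac{\phi(s)}{(1-s^2/9)^2}&=\prod_{n=3,5,7,\dots}\Big(1-\frac{s^2}{9n^2}\Big)^2\\
&\ge1-\frac29\Big(\frac{\pi^2}8-1\Big)s^2\ge1-\frac{s^2}{16}.
\end{align*}
By \eqref{eq.Kprod}, $0\le K(s)\le\phi(s)\prod_{n\ge5}(1-s^2/n^2)$. Finally, use $1-y\le e^{-y}$ and $\sum_{n\ge5}n^{-2}=\frac{\pi^2}6-\frac{205}{144}>0.22$.
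\end{IEEEproof}

To handle $K$ and $sK$ together, we introduce the even functions
\[
m_\ell=|K^{(\ell)}|+\tfrac1{15}|(sK)^{(\ell)}|,\qquad e_\ell=m_\ell\mathbf 1_{\{|s|\ge3\}}.
\]

\begin{lem}\label{lem.tail}
The following upper bounds hold:
\[
\begin{array}{c|ccc}
&\ell=0&\ell=1&\ell=2\\\hline
N(e_\ell)&0.01&0.035&0.21\\
N(m_\ell)&1.02&2.2&3
\end{array}
\]
\end{lem}
\begin{IEEEproof}
Let $s\ge3$. By \eqref{eq.Krat}, $K(s)=-\pi^{-1}s^{-3}h(s)\sin\pi s$, where
\[
h(s)=\frac{4s^2(s^2-9)}{9(s^2-1)(s^2-4)}=\frac49-\sum_{n\ge1}\frac{20\cdot4^n-32}{27\,s^{2n}}.
\]
The series shows that $sh'$ and $-s^2h''$ are positive and decreasing. Since $h(3)=0$, $h'(3)=3/5$ and $h''(3)=-67/50$,
\[
0\le h\le\tfrac49,\quad 0\le sh'\le1.8,\quad 0\le-s^2h''\le12.06.
\]
For $w=s^{-\nu}h$ with $\nu\in\{2,3\}$, it follows that
\begin{align*}
s^{\nu+1}|w'|&=|sh'-\nu h|\le1.8,\\
s^{\nu+2}|w''|&=|s^2h''-2\nu sh'+\nu(\nu+1)h|\le23.
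\end{align*}
The first two derivatives of $\pi^{-1}w\sin\pi s$ are
\begin{gather*}
w\cos\pi s+\pi^{-1}w'\sin\pi s,\\
2w'\cos\pi s+(\pi^{-1}w''-\pi w)\sin\pi s.
\end{gather*}
Put $\eta=h/s^2$. The Cauchy--Schwarz inequality, applied for $\nu=3$ and $\nu=2$, gives $m_\ell\le(\frac1s+\frac1{15})\theta_\ell$, where
\begin{gather*}
\theta_0=\frac\eta\pi,\qquad\theta_1=\Big[\eta^2+\Big(\frac{1.8}{\pi s^3}\Big)^2\Big]^{1/2},\\
\theta_2=\Big[\Big(\frac{3.6}{s^3}\Big)^2+\Big(\pi\eta+\frac{23}{\pi s^4}\Big)^2\Big]^{1/2}.
\end{gather*}
We have $s^2\eta\le4/9$. We also have $\eta\le4/225$, because
\[
(s^2-1)(s^2-4)-25(s^2-9)=(s^2-15)^2+4>0.
\]
Inserting these two bounds gives, entry by entry,
\begin{align*}
(\theta_0,\theta_1,\theta_2)&\le(0.006,\,0.028,\,0.2)&&(s\ge3),\\
s^2(\theta_0,\theta_1,\theta_2)&\le(0.15,\,0.5,\,2)&&(s\ge6).
\end{align*}
Call the entries of these two rows $a_\ell$ and $b_\ell$. A separated set meets each interval $[3n,3n+3)$, and each reflected interval, at most once. Therefore
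\[
N(e_\ell)\le\frac45a_\ell+2b_\ell\sum_{n\ge2}\Big(\frac1{27n^3}+\frac1{135n^2}\Big).
\]
The sum is less than $0.203/27+0.645/135<1/80$. So $N(e_\ell)\le\frac45a_\ell+\frac1{40}b_\ell$, which gives the first row of the table.

Now let $|s|<3$. By Lemma \ref{lem.lobe},
\[
m_0\le e^{|s|/15-0.22s^2}\phi\le e^{1/198}\phi\le1.01\,\phi,
\]
so $N(m_0)\le1.01+N(e_0)\le1.02$. Since $W\ge0$, \eqref{eq.Kint} gives $|K^{(\ell)}|\le\pi^{-1}\int_0^\pi\omega^\ell W(\omega)\,d\omega$. That is, $|K|\le1$ and
\[
|K'|\le\frac\pi2-\frac{64}{27\pi}<0.82,\qquad|K''|\le\frac{\pi^2}3-\frac{41}{18}<1.02.
\]
By the product rule, $m_1<1.06$ and $m_2<1.34$ on $(-3,3)$. This interval holds at most two points of a separated set. Hence $N(m_1)\le2.12+0.035$ and $N(m_2)\le2.68+0.21$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop.main}}\label{app.prop}
Give the $3r$-dimensional space of families $A$ the norm
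\[
\|A\|=\max_i\max\{|\alpha_i|,\,15|\beta_{1i}|,\,15|\beta_{2i}|\}.
\]
Three lemmas, proved in the remaining appendices, control the side lobes, the coefficients and the main lobes.

\begin{lem}\label{lem.E}
For every $A$, every $\bm s\in\mathbb R^2$ and every $\bm p\in P$,
\begin{gather*}
|E(\bm s)|\le0.021\|A\|,\qquad\|\nabla E(\bm s)\|_\infty\le0.06\|A\|,\\
|R_{\bm p}(\bm s)|\le0.2\|A\|\,\|\bm s-\bm p\|_2^2.
\end{gather*}
\end{lem}

\begin{lem}\label{lem.A}
System \eqref{eq.fix} has a solution with $\|A\|\le1.03$.
\end{lem}

\begin{lem}\label{lem.G}
For every $\bm s\notin P$,
\[
\sigma(\bm s):=\sum_{\bm p\in P}G(\bm s-\bm p)\big(1+0.22\|\bm s-\bm p\|_2^2\big)<1.
\]
\end{lem}

Take $A$ from Lemma \ref{lem.A}. We saw in Section \ref{sec.constr} that $Q$ has its frequencies in $J$ and that $Q(\bm t_i)=v_i$. Let $\bm s\notin P$. By Lemma \ref{lem.G}, all the weights in \eqref{eq.key} are nonnegative. By Lemma \ref{lem.E}, $|E(\bm s)|\le0.03$ and $|R_{\bm p}(\bm s)|\le0.21\|\bm s-\bm p\|_2^2$. Hence \eqref{eq.key} gives
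\begin{align*}
|F(\bm s)|&\le0.03+\sum_{\bm p\in P}G(\bm s-\bm p)\big(0.97+0.21\|\bm s-\bm p\|_2^2\big)\\
&\le0.03+0.97\,\sigma(\bm s)<1.
\end{align*}
This proves \eqref{eq.cert}.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.E}}
By homogeneity, assume $\|A\|=1$. For $a+b\le2$, the definition of $m_\ell$ gives
\[
|\partial_1^a\partial_2^b(A_{\bm p}K_{2D})(\bm u)|\le m_a(u_1)m_b(u_2).
\]
If $\bm u\notin\Omega$, then $|u_1|\ge3$ or $|u_2|\ge3$, so the right side is at most $e_a(u_1)m_b(u_2)+m_a(u_1)e_b(u_2)$. For any $\bm s$ the set $\bm s-P$ is separated, and Lemma \ref{lem.pack} yields
\begin{equation}\label{eq.M}
\sum_{\bm p:\ \bm s-\bm p\notin\Omega}|\partial_1^a\partial_2^b(A_{\bm p}K_{2D})(\bm s-\bm p)|\le M_{ab},
\end{equation}
where $M_{ab}=M_{ba}=N(e_a)N(m_b)+N(m_a)N(e_b)$. By Lemma \ref{lem.tail},
\begin{align*}
M_{00}&\le0.0204,&M_{10}&\le0.0577,\\
M_{20}&\le0.2442,&M_{11}&\le0.154.
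\end{align*}
The first two values give the bounds on $E$ and $\nabla E$.

For the remainder, put $\bm u=\bm s-\bm p$ and restrict \eqref{eq.E} to the segment $\bm p+\tau\bm u$, $0\le\tau\le1$. Each summand is $C^1$ and piecewise $C^2$ in $\tau$, with at most two break points. By \eqref{eq.M}, for all but countably many $\tau$ the moduli of the second derivatives of the summands add up to at most
\[
M_{20}(u_1^2+u_2^2)+2M_{11}|u_1u_2|\le0.4\|\bm u\|_2^2.
\]
Apply Taylor's formula with integral remainder to each summand and add. Since $\int_0^1(1-\tau)\,d\tau=\frac12$, we obtain $|R_{\bm p}(\bm s)|\le0.2\|\bm u\|_2^2$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.A}}
Let $\bm p_i=2f_c\bm t_i$. As $E$ depends linearly on $A$, the formula
\[
(\mathcal LA)_i(\bm u)=E(\bm p_i)+\nabla E(\bm p_i)\cdot\bm u
\]
defines a linear map on families. By periodicity, \eqref{eq.fix} is the equation $(I+\mathcal L)A=(v_1,\dots,v_r)$. Lemma \ref{lem.E} gives $\|\mathcal L\|\le15\times0.06=0.9$, so a solution exists. By the same lemma, it satisfies $|\alpha_i|\le1+0.021\|A\|$ and $15|\beta_{1i}|,15|\beta_{2i}|\le0.9\|A\|$. Thus
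\[
\|A\|\le\max\{1+0.021\|A\|,\ 0.9\|A\|\},
\]
which forces $\|A\|\le1/0.979<1.03$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.G}}
If every term of $\sigma(\bm s)$ vanishes, there is nothing to prove. Otherwise, Lemma \ref{lem.lobe} and the inequality $1+y<e^y$ for $y>0$ show that each nonzero term is strictly smaller than $\phi(s_1-p_1)\phi(s_2-p_2)$. By Lemma \ref{lem.pack}, these products sum to at most $N(\phi)^2\le1$.\hfill$\blacksquare$

\begin{thebibliography}{11}
\bibitem{survey}
Y.~Chi and M.~Ferreira Da Costa, ``Harnessing sparsity over the continuum: Atomic norm minimization for super resolution,'' arXiv:1904.04283, 2019.

\bibitem{cfg}
E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, no.~6, pp.~906--956, 2014.

\bibitem{tang}
G.~Tang, B.~N. Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7465--7490, 2013.

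\bibitem{radar}
R.~Heckel, V.~I. Morgenshtern, and M.~Soltanolkotabi, ``Super-resolution radar,'' arXiv:1411.6272, 2014.

\bibitem{mcdonald}
J.~McDonald, B.~Bernstein, and C.~Fernandez-Granda, ``A sampling theorem for deconvolution in two dimensions,'' arXiv:2003.13784, 2020.

\bibitem{fg}
C.~Fernandez-Granda, ``Super-resolution of point sources via convex programming,'' \emph{Inf. Inference}, vol.~5, no.~3, pp.~251--303, 2016.

\bibitem{vdhp}
I.~Valiulahi, S.~Daei, F.~Haddadi, and F.~Parvaresh, ``Two-dimensional super-resolution via convex relaxation,'' arXiv:1711.08239, 2017. Journal version in \emph{IEEE Trans. Signal Process.}, 2019.

\bibitem{harris}
F.~J. Harris, ``On the use of windows for harmonic analysis with the discrete Fourier transform,'' \emph{Proc. IEEE}, vol.~66, no.~1, pp.~51--83, 1978.

\bibitem{whitney}
H.~Whitney, ``Analytic extensions of differentiable functions defined in closed sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~36, pp.~63--89, 1934.

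\bibitem{fekete}
S.~P. Fekete and J.~Schepers, ``A general framework for bounds for higher-dimensional orthogonal packing problems,'' arXiv:cs/0402044, 2004.

\bibitem{converse}
M.~Ferreira Da Costa and W.~Dai, ``A tight converse to the spectral resolution limit via convex programming,'' arXiv:1801.04761, 2018.
\end{thebibliography}
\end{document}
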